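\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HU}{H^{-1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}

\title{Differentiability by scalar noise for FitzHugh--Nagumo and Stefan equations with nonsmooth diffusion}
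\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $dX=[\Delta\gamma(X)-G(X)-fX+u]\,dt+\sigma(X)\,dW$ on a smooth bounded domain of any dimension, where $\gamma$ is only nondecreasing and locally absolutely continuous and $W$ is a single real Brownian motion. The noise is additive, or linear multiplicative with nonnegative data. The reaction $G$ obeys a compatibility condition, which allows the FitzHugh--Nagumo cubic when $\gamma$ is strongly monotone, and temperature-dependent reactions in the two-phase Stefan problem. Without noise the map $u\mapsto X$ need not be differentiable. We prove that at every bounded deterministic datum it is almost surely G\^ateaux differentiable, with values in $C([0,T];H^{-1})$, in all bounded directions supported where $\sigma(X)>0$. The result extends to controls based on noisy observations, although arbitrary adapted controls are not covered. It rests on a deterministic principle: under an integrability condition which is automatic for Lipschitz $\gamma$, differentiability of the state and of the reaction in one positive direction implies differentiability in all directions. We deduce first order optimality conditions in terms of random backward equations.
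\end{abstract}

\section{Introduction}\label{SEC:Intro}

We are concerned with the equation
\begin{equation}\label{EQN:Main}
\begin{cases}
dX=[\Delta\gamma(X)-G(X)-f(\xi)X+u(t,\xi)]\,dt+\sigma(X)\,dW(t) &\text{in } Q:=(0,T)\times\OO,\\
\gamma(X)=0 &\text{on } (0,T)\times\partial\OO,\\
X(0)=x &\text{in }\OO,
\end{cases}
\end{equation}
where $\OO\subset\RR^d$, $d\ge1$, is a smooth bounded domain, $\gamma$ is nondecreasing and $u$ is a distributed control. The noise is $W=\mu\beta$, with $\mu>0$ and $\beta$ one real Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. We treat the two cases
\[
\text{(A)}\quad \sigma(r)=1,\qquad\qquad \text{(M)}\quad \sigma(r)=r .
\]

For $G(r)=I^{ion}(r):=r(r-a)(r-1)$ and multiplicative noise, \eqref{EQN:Main} is the FitzHugh--Nagumo equation with nonlinear diffusion of Cordoni and Di Persio \cite{CDP}, with a noise that is constant in space. For $\gamma(r)=\min(r,1)+(r-2)^+$ it is a stochastic two-phase Stefan problem, see \cite{BDP}, with enthalpy $X$ and temperature $\gamma(X)$.

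The optimality conditions in \cite{CDP} rely on the G\^ateaux differentiability of the cost, while $\gamma$ is only assumed there to be continuous and strongly monotone. In that generality the state need not depend differentiably on the control.

\begin{Remark}\label{REM:Counter}
Take $\gamma(r)=r+r^+$, $G=f=0$, $x=0$ and no noise. For the constant control $u=\epsilon$, the quotient $X/\epsilon$ solves a heat equation with source $1$, whose diffusivity is $2$ if $\epsilon>0$ and $1$ if $\epsilon<0$. Hence $u\mapsto X$ is not differentiable at $0$. The same happens in case (M), where the noise vanishes along the solution $X\equiv0$.
\end{Remark}

Control problems with nonsmooth $\gamma$ are usually treated by regularization, see \cite{Bar}, which produces multipliers but no derivative. For stochastic equations with a nonlinear principal part, Ciotir, Forcadel, Visconti and Zidani \cite{CFVZ} obtain differentiability and a maximum principle when the drift is coercive and of class $C^1$ with bounded derivative. They point out that this excludes the Stefan problem. Differentiability is also known for some nonsmooth elliptic equations, see \cite{Chr,CNR}. In the Stefan problem $X$ may jump across an interface of unknown regularity, and the coefficient $\gamma'(X)$ of the formal linearization does not see that interface.

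We show that one Brownian motion removes the obstruction wherever it acts. Let $\gamma$ be locally absolutely continuous, let $G$ be compatible with $\gamma$ in the sense of Hypothesis \ref{HYP}, and let $x,u$ be bounded and deterministic, and nonnegative in case (M). Then, almost surely, $u\mapsto X\in C([0,T];\HU)$ is G\^ateaux differentiable in all bounded directions supported in $\{\sigma(X)>0\}$ (Theorem \ref{THM:Main}). If $\gamma$ is locally Lipschitz and $\sigma(X)>0$ a.e., the solution is differentiable in the initial datum as well. This covers the two-phase Stefan problem in every dimension, with no assumption on the free boundary. The control may also be any bounded measurable function of a noisy observation or, in case (A), an adapted Lipschitz functional of $W$.

It is known that nondegenerate noise can make a finite-dimensional flow differentiable \cite{FGP}, and that Lipschitz maps are differentiable almost everywhere along the Cameron--Martin space of a Gaussian measure \cite{Aro,ES}. Here the latter fact only reaches the sources $k'(t)\sigma(X)$, with one degree of freedom at each time. Order preservation alone does not give the other directions: at the origin, $\max(r_1,r_2)$ is differentiable along $(1,1)$ but not along $(1,0)$. Our main step is therefore deterministic. Theorem \ref{THM:One} states that, for equation \eqref{EQN:Main}, differentiability of the state and of the reaction in \emph{one} nonnegative direction $h_0$, together with a uniform integrability condition, implies differentiability in \emph{all} bounded directions supported in $\{h_0>0\}$.

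This principle has two linear relatives. A single positive solution determines the limit of a sequence of relaxed Dirichlet problems \cite{DMG}, and in one dimension the marginals determine a continuous strong Markov martingale \cite{Low}. Our proof slices a solution by an ordered family of other solutions, in the spirit of kinetic formulations and adapted entropies \cite{AP,LPT}, and applies a monotonicity argument of Minty type to the slices. The reduction to a random equation is the rescaling method of \cite{BR}, also used in \cite{CDP,Ges}.

We do not treat arbitrary $(\mathcal F_t)$-adapted controls, space-dependent noise, sign-changing data in case (M), or functions $\gamma$ with a singular part.

Section \ref{SEC:Not} fixes notation and assumptions, and Section \ref{SEC:State} deals with the state equation. The differentiability theorems are proved in Section \ref{SEC:Diff} and applied to a tracking problem in Section \ref{SEC:OC}.

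\subsection{Main notations}\label{SEC:Not}

We write $|\cdot|_p$ and $\|\cdot\|_p$ for the norms of $L^p(\OO)$ and $L^p(Q)$, and $Q_\tau:=(0,\tau)\times\OO$. The space $H^1_0$ is normed by $|\nabla\cdot|_2$. Its dual $\HU$ has norm $|\cdot|_{-1}$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. With $\Lambda:=(-\Delta)^{-1}:\HU\to H^1_0$ we have $|z|_{-1}^2=\langle z,\Lambda z\rangle$. Since $\Lambda$ preserves positivity, $0\le z\le z'$ implies $|z|_{-1}\le|z'|_{-1}$. We set
\[
\TT:=L^2(0,T;H^2\cap H^1_0)\cap W^{1,2}(0,T;L^2)\subset C([0,T];H^1_0).
\]
For $\psi:[0,T]\to L^1(\OO)$ we use the subadditive quantity
\[
\|\psi\|_{\dom}:=\inf\big\{|\nabla\Psi|_2:\ \Psi\in H^1_0,\ |\psi(t)|\le\Psi\text{ a.e. in }\OO\text{ for every }t\big\}.
\]

Besides $G$ we fix an observable $g:\RR\to\RR$, which will enter the cost; $g=0$ is allowed. We put $\Phi:=(G,g)$ and $\Gamma(r):=(r,\gamma(r),\Phi(r))\in\RR^4$. The following is assumed throughout.

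\begin{Hypothesis}\label{HYP}\leavevmode
\begin{description}
\item[(i)] $\gamma:\RR\to\RR$ is nondecreasing and locally absolutely continuous, and $\gamma(0)=0$.
\item[(ii)] $G$ is locally Lipschitz, $G(0)=0$, and $G(r)+c_0r$ is nondecreasing for some $c_0\ge0$. The functions $f:\overline\OO\to\RR$ and $g$ are Lipschitz.
\item[(iii)] For every $R>0$ there is $K>0$ such that
\[
|\Phi(r)-\Phi(r')|^2\le K(\gamma(r)-\gamma(r'))(r-r'),\qquad |r|,|r'|\le R .
\]
\end{description}
\end{Hypothesis}

Conditions like (iii) are familiar from \cite{AL}. If $\gamma$ is strongly monotone, one may take $G=I^{ion}$ and $g(r)=r$. If $\gamma$ is Lipschitz, as in the Stefan problem, one may take $G=I^{ion}\circ\gamma$ and $g=\gamma$. If $G=g=0$, every $\gamma$ as in (i) is allowed.

Let $w\in C([0,T])$, $w(0)=0$, be a path of the noise, with supremum norm $\|w\|$. We rescale by
\[
X=Ay+B,\qquad (A,B):=(1,w)\ \text{ in case (A)},\qquad (A,B):=(e^{w},0)\ \text{ in case (M)}.
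\]
In case (M) we write $f$ for $f+\mu^2/2$ from now on.

\begin{Definition}\label{DEF:Sol}
Given $x\in L^\infty(\OO)$ and $u\in L^\infty(Q)$, a \emph{solution} is a function $X=Ay+B\in L^\infty(Q)\cap C([0,T];\HU)$ such that
\begin{equation}\label{EQN:Random}
\Lambda y(t)=\Lambda x+\int_0^tA^{-1}\big[-\gamma(X)+\Lambda(u-G(X)-fX)\big]\,ds,\qquad t\in[0,T].
\end{equation}
\end{Definition}

For adapted processes and $w=W$, It\^o's product rule shows that \eqref{EQN:Random} is equivalent to \eqref{EQN:Main} tested against $H^2\cap H_0^1$. We denote the solution by $X(x,u,w)$ and set
\[
S(u):=(X,\Phi(X))\in\YY:=C([0,T];\HU)\times L^2(Q;\RR^2).
\]

\begin{Definition}\label{DEF:Diff}
Fix $x$, $w$ and a measurable set $E\subset Q$. We say that $S$ is \emph{differentiable at $u$ on $E$} if, for all $h\in L^\infty(Q)$ vanishing outside $E$, the two-sided limit
\[
S'(u)h:=\lim_{\epsilon\to0}\frac{S(u+\epsilon h)-S(u)}{\epsilon}
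\]
exists in $\YY$ and is linear in $h$.
\end{Definition}

By Lemma \ref{LEM:Ord} below, such a derivative satisfies $\|S'(u)h\|_\YY\le C\|h\|_2$.

\section{Existence and estimates for the state equation}\label{SEC:State}

\begin{Theorem}\label{THM:Ex}
For all $x\in L^\infty(\OO)$, $u\in L^\infty(Q)$ and $w$ there is a unique solution $X$, and it is a nondecreasing function of $(x,u)$. If $X'=X(x,u',w)$, then
\begin{gather}
\|X\|_\infty\le Ce^{2\|w\|}(1+|x|_\infty+\|u\|_\infty),\label{EQN:Sup}\\
\|X-X'\|_1+\sup_t|X(t)-X'(t)|_{-1}\le Ce^{2\|w\|}\|u-u'\|_2,\label{EQN:Lip}
\end{gather}
where $C$ depends only on $\OO,T,c_0,f$. On sets where $\|u\|_\infty$ is bounded, $(u,w)\mapsto S$ is continuous from $L^2(Q)\times C([0,T])$ to $\YY$.
\end{Theorem}

We first prove two lemmas on the linear relation $\partial_tM=\Delta V+r$, understood as
\begin{equation}\label{EQN:Lin}
\Lambda M(t)=\Lambda M_0+\int_0^t(\Lambda r-V)\,ds,\qquad M,V,r\in L^2(Q),\quad M_0\in L^2(\OO).
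\end{equation}
It implies $\Lambda M\in\TT$ and the energy identity
\begin{equation}\label{EQN:Energy}
|M(\tau)|_{-1}^2+2\int_{Q_\tau}MV=|M_0|_{-1}^2+2\int_0^\tau\langle r,\Lambda M\rangle\,dt .
\end{equation}
If $a,c\in L^\infty(Q)$, $\inf a>0$ and $r_0\in L^2(Q)$, then \eqref{EQN:Lin} with $V=aM$ and $r=cM+r_0$ has a unique solution. This is Lions' theorem on coercive evolution equations \cite[Chapter 3]{LM}, for the pair of spaces $L^2\subset\HU$.

\begin{Lemma}\label{LEM:Kato}
Assume \eqref{EQN:Lin}, with $MV\ge0$ and $V=0$ on $\{M=0\}$. Put $\rho_\tau:=M_0^++\int_0^\tau\mathbf 1_{\{M\ge0\}}r^+dt$. Then $\|V^+\|_1\le C|\rho_T|_{-1}$ and, for a.e. $\tau$,
\[
|M^+(\tau)|_1\le|\rho_\tau|_1,\qquad |M^+(\tau)|_{-1}\le|\rho_\tau|_{-1}.
\]
Moreover, for all $\tau\in[0,T]$ and all $\psi\in\TT$ with $\|\psi\|_\dom<\infty$,
\begin{equation}\label{EQN:Transfer0}
\Big|\int_{Q_\tau}\big(M^+\partial_t\psi+V^+\Delta\psi\big)\Big|\le3|\rho_\tau|_{-1}\|\psi\|_\dom .
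\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: the smooth case.} Suppose that $V=aM$ with $0<a\in C^\infty(\overline Q)$, $r\in C_c^\infty(Q)$ and $M_0\in C_c^\infty(\OO)$. Then $M$ is smooth and vanishes on $\partial\OO$. In this step we define $\rho_\tau$ with $\{M>0\}$ in place of $\{M\ge0\}$.

Let $0\le\zeta\in H^1(Q)$. Multiplying the equation by $\min(V^+/\eta,1)\zeta$ and letting $\eta\downarrow0$, we get Kato's inequality
\[
\int_\OO M^+(\tau)\zeta(\tau)-\int_{Q_\tau}M^+\partial_t\zeta+\int_{Q_\tau}\nabla V^+\cdot\nabla\zeta\le\int_\OO M_0^+\zeta(0)+\int_{Q_\tau}\mathbf 1_{\{M>0\}}r^+\zeta .
\]
Put $\overline V:=\int_0^\tau V^+dt\in H^1_0$. The time-independent choices $\zeta=1$, $\zeta=\Lambda M^+(\tau)$ and $\zeta=\overline V$ give, respectively,
\[
|M^+(\tau)|_1\le|\rho_\tau|_1,\qquad|M^+(\tau)|_{-1}\le|\rho_\tau|_{-1},\qquad|\nabla\overline V|_2\le|\rho_\tau|_{-1}.
\]
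The last bound controls $\|V^+\|_1$. If $|\psi(t)|\le\Psi$ for all $t$, take $\zeta=\Psi\mp\psi$, so that $0\le\zeta\le2\Psi$. Then
\[
\pm\int_{Q_\tau}\big(M^+\partial_t\psi+V^+\Delta\psi\big)\le2\langle\rho_\tau,\Psi\rangle-\int_\OO\nabla\overline V\cdot\nabla\Psi\le3|\rho_\tau|_{-1}|\nabla\Psi|_2 .
\]

\emph{Step 2: approximation.} Let $a:=V/M$, with $0/0:=0$. As in the classical duality proofs of uniqueness, see \cite{Vaz}, we truncate it to $a^\delta:=\min(\max(a,\delta),1/\delta)$, $0<\delta<1$. Let $(M^\delta,V^\delta=a^\delta M^\delta)$ solve \eqref{EQN:Lin} with the same $r$ and $M_0$. Set
\[
e^\delta:=\sqrt{a^\delta/\delta}\,(M-M^\delta),\qquad q^\delta:=\frac{a^\delta M-V}{\sqrt{\delta a^\delta}} .
\]
Then $q^\delta=M$ on $\{a=0\}$, and
\begin{equation}\label{EQN:Trunc}
|q^\delta|\le|M|\mathbf 1_{\{a<\delta\}}+|V|\mathbf 1_{\{a>1/\delta\}} .
\end{equation}
Hence $q^\delta\to M\mathbf 1_{\{a=0\}}$ in $L^2(Q)$. Identity \eqref{EQN:Energy} for $M-M^\delta$ reads
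\[
|(M-M^\delta)(\tau)|^2_{-1}+2\delta\int_{Q_\tau}(e^\delta)^2=2\delta\int_{Q_\tau}q^\delta e^\delta .
\]
So $e^\delta$ is bounded in $L^2(Q)$ and $M^\delta\to M$ in $C([0,T];\HU)$. Since $|M-M^\delta|\le|e^\delta|$, we also have $M^\delta\to M$ weakly in $L^2(Q)$. On $\{a=0\}$ we have $e^\delta=M-M^\delta$, and therefore $\|e^\delta\|_2^2\le\int_Qq^\delta e^\delta\to0$. As
\[
|V^\delta-V|\le|e^\delta|+\delta|M|+|V|\mathbf 1_{\{a>1/\delta\}},
\]
it follows that $(M^\delta,V^\delta)\to(M,V)$ strongly in $L^2(Q)$.

For fixed $\delta$, approximate $a^\delta$ a.e. by smooth functions with values in $[\delta,1/\delta]$, and $r,M_0$ in $L^2$ by test functions. By \eqref{EQN:Energy} the corresponding solutions converge in $L^2(Q)$. Thus $(M,V,r,M_0)$ is a strong $L^2$ limit of quadruples $(M_n,V_n,r_n,M_{0,n})$ as in Step 1. Finally
\[
\mathbf 1_{\{M_n>0\}}r_n^+\le\mathbf 1_{\{M\ge0\}}r^++|r_n-r|+\mathbf 1_{\{M_n>0>M\}}|r|,
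\]
and the last two terms tend to $0$ in $L^2(Q)$. All the estimates therefore pass to the limit along a subsequence.
\end{proof}

For a fixed $K>0$ we introduce the cone
\[
\CC:=\big\{(M,V,N)\in\RR\times\RR\times\RR^2:\ M>0,\ |N|^2\le KMV,\ N^{(1)}\ge-c_0M\big\}\cup\{0\}.
\]
We call $Z=(M,V,N)\in L^2(Q;\RR^4)$ a \emph{variation with source $h\in L^2(Q)$} if \eqref{EQN:Lin} holds with
\[
r=A^{-1}h-N^{(1)}-fM .
\]
Unless stated otherwise, $M_0=0$. This notion is linear in $(Z,h)$. We write
\[
[Z]:=(M,N)\in\YY,\qquad Z^+:=\mathbf 1_{\{M>0\}}Z,
\]
and we say that $Z$ is \emph{ordered} if $Z\in\CC\cup(-\CC)$ a.e.

Let $X,X'$ be solutions with the same $w$, both bounded by $R$, and let $K$ be as in Hypothesis \ref{HYP}(iii). Then $A^{-1}(\Gamma(X')-\Gamma(X))$ is an ordered variation with source $u'-u$ and $M_0=x'-x$.

\begin{Lemma}\label{LEM:Ord}
Let $Z$ be an ordered variation with source $h$ and initial value $M_0$.
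\begin{description}
\item[(i)] If $M_0\le0$ and $h\le0$, then $M\le0$.
\item[(ii)] If $M_0=0$, then $\|M\|_1+\sup_t|M(t)|_{-1}\le Ce^{\|w\|}\|h\|_2$, with $C=C(\OO,T,c_0,f)$.
\item[(iii)] If $M_0=0$, then, with $C$ depending also on $K$ and $\|w\|$, and with $\tau,\psi$ as in Lemma \ref{LEM:Kato},
\begin{gather}
\operatorname*{ess\,sup}_t|M^+(t)|_{-1}+\|MV\|_1^{1/2}+\|V\|_1+\|N\|_2\le C\|h\|_2,\label{EQN:OrdEst}\\
\Big|\int_{Q_\tau}\big(M^+\partial_t\psi+V^+\Delta\psi\big)\Big|\le C\|h\|_2\|\psi\|_\dom.\label{EQN:Transfer}
\end{gather}
\end{description}
\end{Lemma}

\begin{proof}
On $\{M\ge0\}$ we have $r^+\le A^{-1}h^++(c_0+|f|_\infty)M^+$. Insert this in Lemma \ref{LEM:Kato} and use Gronwall's lemma, for the norms $|\cdot|_1$ and $|\cdot|_{-1}$ and for both $Z$ and $-Z$. This gives (i) and (ii). When $M_0=0$ it also gives the bound on $M^+$ and $|\rho_T|_{-1}\le C\|h\|_2$, hence \eqref{EQN:Transfer} and the bound on $\|V\|_1$.

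Multiplication by $f$ is bounded on $\HU$, so \eqref{EQN:Energy} and (ii) yield $\|MV\|_1\le C(\|h\|_2+\|N\|_2)\|h\|_2$. Together with $\|N\|_2^2\le K\|MV\|_1$, this completes \eqref{EQN:OrdEst}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Ex}]
Uniqueness, monotonicity and \eqref{EQN:Lip} follow from Lemma \ref{LEM:Ord}.

For existence, approximate $\gamma,G,f,w$ locally uniformly by smooth functions, with $\gamma_n'>0$, $G_n'\ge-c_0$, $\gamma_n(0)=G_n(0)=0$, and $w_n=0$ near $t=0$. Approximate $x$ and $u$ a.e. by test functions with the same bounds. The resulting problems have classical solutions $X_n=A_ny_n+B_n$ vanishing on $\partial\OO$, see \cite[Chapter V]{LSU}. If $y_n(t,\cdot)$ has a maximum larger than $\|B_n\|$, then it is interior, $X_n>0$ and $\Delta\gamma_n(X_n)\le0$ there, and so
\[
\partial_ty_n\le C(y_n+\|B_n\|)+A_n^{-1}\|u\|_\infty
\]
at that point. Minima are treated in the same way. This gives \eqref{EQN:Sup} for $X_n$, with $w_n$ in place of $w$.

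Put $\widehat X_n:=Ay_n+B$. By the uniform bound, $\widehat X_n$ satisfies \eqref{EQN:Random} with initial value $x_n$ and an additional integrand $\varrho_n\to0$ in $L^2(Q)$. Identity \eqref{EQN:Energy}, Hypothesis \ref{HYP}(iii) and Gronwall's lemma give
\begin{multline}\label{EQN:Stab}
\sup_t|y_n-y_m|^2_{-1}+\int_Q\big(\gamma(\widehat X_n)-\gamma(\widehat X_m)\big)(\widehat X_n-\widehat X_m)\\
\le C\big(|x_n-x_m|_{-1}^2+\|\varrho_n-\varrho_m\|_1\big).
\end{multline}
Thus $\widehat X_n\to X$ in $C([0,T];\HU)$ and weak-star in $L^\infty(Q)$. Since $\gamma$ is uniformly continuous on bounded sets, $\gamma(\widehat X_n)$ converges in measure to some $\theta$. In the limit $(\theta-\gamma(r))(X-r)\ge0$ a.e. for all rational $r$, whence $\theta=\gamma(X)$. By Hypothesis \ref{HYP}(iii), $\Phi(\widehat X_n)\to\Phi(X)$ in $L^2(Q)$. Hence $X$ is a solution.

Finally, a change in $(u,w)$ can be written as a term $\varrho$, so that \eqref{EQN:Stab} also gives the stated continuity.
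\end{proof}

\section{Differentiability of the solution map}\label{SEC:Diff}

Let $u$ be an $L^2(Q)$-valued random variable which lies in $L^\infty(Q)$ almost surely. We call $u$ \emph{regular} if one of the following conditions holds.
\begin{description}
\item[(I)] The law of $(u,W)$ is absolutely continuous with respect to $\nu\otimes\operatorname{Law}(W)$, for some probability measure $\nu$ on $L^2(Q)$.
\item[(L)] We are in case (A) and $u=U(W)$, where $U$ maps paths into $L^\infty(Q)$ and, for some $L>0$ and all $w,w'$,
\[
|U(w)-U(w')|(t,\xi)\le L\max_{s\le t}|w(s)-w'(s)|\quad\text{a.e. in }Q .
\]
\end{description}

Deterministic controls satisfy (I). So does every bounded measurable function of an observation $Y(t)=\int_0^tH\,ds+\beta'(t)$, where $\beta'$ is an $(\mathcal F_t)$-Brownian motion independent of $W$, and $H$ is bounded and progressively measurable, for instance a function of the state. Indeed, by Girsanov's theorem, $\beta$ and $Y$ are independent Brownian motions under an equivalent measure.

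Our main result is the following.

\begin{Theorem}\label{THM:Main}
Assume Hypothesis \ref{HYP}. Let $x\in L^\infty(\OO)$ and let $u$ be regular; in case (M) assume $x\ge0$ and $u\ge0$. Put $X=X(x,u,W)$. Then the following statements hold almost surely.
\begin{description}
\item[(i)] $S$ is differentiable at $u$ on $\{\sigma(X)>0\}$.
\item[(ii)] If $\gamma$ is locally Lipschitz and $\sigma(X)>0$ a.e., then the solution map from $L^\infty(\OO)\times L^\infty(Q)$ to $\YY$ is G\^ateaux differentiable at $(x,u)$, jointly in both variables.
\end{description}
\end{Theorem}

\begin{Remark}\label{REM:Pos}
In case (A), $\{\sigma(X)>0\}=Q$. In case (M) the restriction to this set cannot be dropped, by Remark \ref{REM:Counter}. However, $X>0$ a.e. if $x\not\equiv0$ and $\gamma(r)=\kappa r$ for small $r\ge0$, with $\kappa>0$, as in the Stefan example. Indeed, for small $\delta>0$ and large $\lambda$, the positive function $\underline X=\delta e^{w(t)-\lambda t}e^{\kappa t\Delta}x$ is the solution with initial value $\delta x\le x$ and source $G(\underline X)+(f-\lambda)\underline X\le0$. Hence $X\ge\underline X$.
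\end{Remark}

We now state the deterministic principle behind Theorem \ref{THM:Main}. Call \emph{dyadic} the times $k2^{-j}T\in[0,T]$. Let $\mathfrak m$ be Lebesgue measure plus a finite atomic measure charging every dyadic time. The Hilbert space
\[
\HH:=L^2([0,T],\mathfrak m;\HU)\times L^2(Q;\RR^2)
\]
contains $\YY$ continuously.

Fix $x,u,w$ and $0\le h_0\in L^\infty(Q)$, and put $X^\epsilon:=X(x,u+\epsilon h_0,w)$ and $X:=X^0$. For $0<\epsilon<1$, with $0/0:=0$, define
\begin{equation}\label{EQN:Secant}
a_\epsilon:=\min\Big(\max\Big(\frac{\gamma(X^\epsilon)-\gamma(X)}{X^\epsilon-X},\epsilon^4\Big),\epsilon^{-4}\Big),\qquad c_\epsilon:=\frac{\Phi(X^\epsilon)-\Phi(X)}{X^\epsilon-X}.
\end{equation}
Let $\mathcal L_\epsilon h:=(M,a_\epsilon M,c_\epsilon M)$, where $M$ solves the uniformly parabolic linear problem
\begin{equation}\label{EQN:Var}
\partial_tM=\Delta(a_\epsilon M)-(c^{(1)}_\epsilon+f)M+A^{-1}h,\qquad M(0)=0,
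\end{equation}
in the sense of \eqref{EQN:Lin}.

\begin{Theorem}[One direction suffices]\label{THM:One}
Assume Hypothesis \ref{HYP}. Suppose that, as $\epsilon\to0$ through both signs,
\begin{description}
\item[(a)] $\epsilon^{-1}(S(u+\epsilon h_0)-S(u))$ converges in $\HH$;
\item[(b)] $\displaystyle\lim_{j\to\infty}\limsup_{\epsilon\to0}\int_Q\Big(\Big|\frac{\gamma(X^\epsilon)-\gamma(X)}{\epsilon}\Big|-j\Big)^+=0$.
\end{description}
Then $S$ is differentiable at $u$ on $\{h_0>0\}$, and $S'(u)h=\lim_{\epsilon\downarrow0}A[\mathcal L_\epsilon h]$ in $\YY$.
\end{Theorem}

If $\gamma$ is locally Lipschitz, the quotients in (b) are bounded in $L^2(Q)$ by \eqref{EQN:OrdEst}, so (b) is automatic.

Until the end of the proof of Theorem \ref{THM:One} we assume (a) and (b). We fix $K$ according to a bound for all solutions whose source is within distance $1+\|h_0\|_\infty$ of $u$ in $L^\infty(Q)$.

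Let $A\cdot(M_*,N_*)$ be the limit in (a), and put $r_*:=A^{-1}h_0-N_*^{(1)}-fM_*\in L^2(0,T;\HU)$. By (b) and the Dunford--Pettis theorem, $(\gamma(X^\epsilon)-\gamma(X))/(\epsilon A)$ converges weakly in $L^1(Q)$, along a sequence, to some $V_*\ge0$. Passing to the limit in \eqref{EQN:Lin}, we find that
\[
\psi_*(t):=\int_0^t(\Lambda r_*-V_*)\,ds
\]
equals $\Lambda M_*(t)$ at every dyadic time. The first lemma uses positivity to strengthen convergence in $\HH$.

\begin{Lemma}\label{LEM:Dom}
Let $Z_n=(M_n,V_n,N_n)$ be variations with source $h_0$ and values in $\CC$, such that $[Z_n]\to(M_*,N_*)$ in $\HH$. Then $\|\Lambda M_n-\psi_*\|_\dom\to0$.
\end{Lemma}

\begin{proof}
Let $r_n$ be the term $r$ of $Z_n$. The function $\int_0^T|\Lambda(r_n-r_*)|\,dt$ dominates $|\int_0^t\Lambda(r_n-r_*)\,ds|$ for all $t$, and its $H^1_0$ norm is at most $\int_0^T|r_n-r_*|_{-1}dt\to0$. So it suffices to prove that $\|\Theta_n-\Theta\|_\dom\to0$, where
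\[
\Theta_n(t):=\int_0^tV_n\,ds,\qquad\Theta(t):=\int_0^tV_*\,ds .
\]
These functions are nondecreasing in $t$, and $\Theta_n(t)\to\Theta(t)$ in $H^1_0$ at dyadic times.

For $s<t$ put $R:=\int_s^tr_n$ and $\theta:=\Theta_n(t)-\Theta_n(s)=\Lambda(M_n(s)+R-M_n(t))$. Since $\theta\ge0$ and $M_n(t)\ge0$,
\begin{align*}
|\nabla\theta|_2^2&=\langle M_n(s)+R-M_n(t),\theta\rangle\le\langle M_n(s)+R+M_n(t),\theta\rangle\\
&=|M_n(s)+R|_{-1}^2-|M_n(t)|_{-1}^2\le|M_n(s)|^2_{-1}-|M_n(t)|_{-1}^2+C|R|_{-1}.
\end{align*}
Here $C$ is independent of $n,s,t$, by Lemma \ref{LEM:Ord}. Summing over the grid $t_k=k2^{-j}T$ and letting $n\to\infty$, we see that $F_j:=\max_k(\Theta(t_{k+1})-\Theta(t_k))$ satisfies
\[
|\nabla F_j|_2^2\le\sum_k|\nabla(\Theta(t_{k+1})-\Theta(t_k))|_2^2\le C
\]
uniformly in $j$.

As $V_*\in L^1(Q)$, the function $\Theta(\cdot,\xi)$ is continuous for a.e. $\xi$. So $F_j\downarrow0$ a.e., and hence weakly in $H^1_0$. Given $\eta>0$, Mazur's lemma provides a convex combination $F$ of some $F_1,\dots,F_J$ with $|\nabla F|_2\le\eta$. Since the sequence decreases, $F_J\le F$. On the grid of level $J$, monotonicity in time gives, for every $t\in[0,T]$,
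\[
|\Theta_n(t)-\Theta(t)|\le F+\sum_k|\Theta_n(t_k)-\Theta(t_k)| .
\]
Therefore $\limsup_n\|\Theta_n-\Theta\|_\dom\le\eta$.
\end{proof}

By a \emph{scheme} we mean a map $\cS$ which assigns to every measurable $h$ with $|h|\le h_0$ a variation $\cS(h)$ with source $h$, in such a way that $\cS(0)=0$ and all differences $\cS(h)-\cS(h')$ are ordered. The next lemma, which is the core of the argument, says that a scheme is asymptotically determined by its values on the multiples of $h_0$.

\begin{Lemma}\label{LEM:Two}
Let $\cS_n$ and $\widetilde\cS_n$ be schemes such that, for every $s\in[-1,1]$, both $[\cS_n(sh_0)]$ and $[\widetilde\cS_n(sh_0)]$ converge to $s(M_*,N_*)$ in $\HH$. Then $[\cS_n(h)-\widetilde\cS_n(h)]\to0$ in $\YY$ whenever $|h|\le h_0$.
\end{Lemma}

\begin{proof}
On $\RR^4$ consider the symmetric bilinear form
\[
b(Z,Z'):=MV'+VM'-\tfrac2K\,N\cdot N' .
\]
It is indefinite, but it is nonnegative on $\CC\times\CC$, because there
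\[
MV'+VM'\ge2\sqrt{MV\,M'V'}\ge\tfrac2K|N||N'| .
\]

\emph{Step 1: slicing.} Fix an integer $\ell\ge1$ and put $s_i:=-1+2i/\ell$ for $0\le i\le\ell$. Dropping the index $n$ from the notation, define
\[
P_i:=\big(\cS_n(h)-\cS_n(s_ih_0)\big)^+,\qquad m_i:=\cS_n(s_ih_0)-\cS_n(s_{i-1}h_0),\qquad\chi_i:=P_{i-1}-P_i ,
\]
the last two for $1\le i\le\ell$. Let $M$ and $M^i$ be the first components of $\cS_n(h)$ and $\cS_n(s_ih_0)$. By Lemma \ref{LEM:Ord}(i), $M^0\le\dots\le M^\ell$ and $M^0\le M\le M^\ell$. Hence
\[
\chi_i=\begin{cases}0&\text{where }M\le M^{i-1},\\ \cS_n(h)-\cS_n(s_{i-1}h_0)&\text{where }M^{i-1}<M\le M^i,\\ m_i&\text{where }M>M^i.\end{cases}
\]
It follows that $\sum_i\chi_i=\cS_n(h)-\cS_n(-h_0)$ and that, a.e. in $Q$,
\begin{equation}\label{EQN:Slices}
\chi_i\in\CC,\qquad m_i-\chi_i\in\CC,\qquad \chi_i\ne0\ \Longrightarrow\ \chi_j=m_j\ \text{ for all }j<i .
\end{equation}
Define $\widetilde P_i,\widetilde m_i,\widetilde\chi_i$ from $\widetilde\cS_n$ in the same way, and put
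\[
d_i:=\chi_i-\widetilde\chi_i,\qquad E_i:=m_i-\widetilde m_i,\qquad D:=\sum_id_i .
\]
Both $D$ and the $E_i$ are variations with source $0$, and $D$ does not depend on $\ell$.

\emph{Step 2: a pointwise inequality.} For $j<i$, \eqref{EQN:Slices} gives
\[
b(\chi_i,d_j)=b(\chi_i,m_j-\widetilde\chi_j)=b(\chi_i,E_j)+b(\chi_i,\widetilde m_j-\widetilde\chi_j)\ge b(\chi_i,E_j).
\]
Symmetrically $b(\widetilde\chi_i,-d_j)\ge b(\widetilde\chi_i,-E_j)$. Adding, we get $b(d_i,d_j)\ge b(d_i,E_j)$. On the diagonal, again by \eqref{EQN:Slices},
\[
b(d_i,d_i)\ge-2b(\chi_i,\widetilde\chi_i)\ge-2b(m_i,\widetilde m_i)=-2b(m_i,m_i)+2b(m_i,E_i).
\]
Consequently
\begin{equation}\label{EQN:Minty}
b(D,D)\ge2\sum_{j<i}b(d_i,E_j)+2\sum_ib(m_i,E_i)-2\sum_ib(m_i,m_i)\quad\text{a.e. in }Q .
\end{equation}

\emph{Step 3: the terms containing $E_j$.} Write $E_j=(E^M,E^V,E^N)$ and $\psi:=\Lambda E^M\in\TT$. By assumption $[E_j]\to0$ in $\HH$. Lemma \ref{LEM:Dom}, applied to $\frac\ell2m_j$ and to $\frac\ell2\widetilde m_j$, gives $\|\psi\|_\dom\to0$. Moreover
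\[
E^M=-\Delta\psi,\qquad E^V=-\partial_t\psi-\Lambda\big((E^N)^{(1)}+fE^M\big).
\]
If $Z=(M,V,N)$ is any ordered variation, then $Z^+=(M^+,V^+,\mathbf 1_{\{M>0\}}N)$, and so
\begin{align*}
\int_{Q_\tau}b(Z^+,E_j)={}&-\int_{Q_\tau}\big(M^+\partial_t\psi+V^+\Delta\psi\big)-\int_0^\tau\big\langle M^+,\Lambda\big((E^N)^{(1)}+fE^M\big)\big\rangle dt\\
&-\frac2K\int_{Q_\tau}\mathbf 1_{\{M>0\}}N\cdot E^N .
\end{align*}
By \eqref{EQN:Transfer} and \eqref{EQN:OrdEst}, this tends to $0$ as $n\to\infty$, uniformly in $\tau$ and uniformly over all $Z$ whose source is bounded by $2h_0$ in absolute value. Each of $P_i$, $\widetilde P_i$ and $m_i$ is such a $Z^+$, and $d_i=P_{i-1}-P_i-\widetilde P_{i-1}+\widetilde P_i$. Hence, for fixed $\ell$, the integrals over $Q_\tau$ of the first two sums in \eqref{EQN:Minty} tend to $0$ uniformly in $\tau$.

\emph{Step 4: conclusion.} The source of $m_i$ is $2h_0/\ell$, so $\int_Qb(m_i,m_i)\le C\ell^{-2}$ by \eqref{EQN:OrdEst}. The last sum in \eqref{EQN:Minty} thus contributes at most $C/\ell$. Letting first $n\to\infty$ and then $\ell\to\infty$, we obtain
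\[
\eta_n:=\sup_{\tau\in[0,T]}\Big(-\int_{Q_\tau}b(D,D)\Big)\longrightarrow0 .
\]
Write $D=(D^M,D^V,D^N)$. Since $2D^MD^V=b(D,D)+\frac2K|D^N|^2$, identity \eqref{EQN:Energy} and Young's inequality give
\[
|D^M(\tau)|_{-1}^2+\frac1K\int_{Q_\tau}|D^N|^2\le\eta_n+C\int_0^\tau|D^M|_{-1}^2\,dt .
\]
By Gronwall's lemma, $[D]\to0$ in $\YY$. Subtracting the same statement for $h=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:One}]
For $0<\epsilon<1$ the difference quotient
\[
\cS_\epsilon(h):=\frac{\Gamma(X(x,u+\epsilon h,w))-\Gamma(X)}{\epsilon A}
\]
is a scheme. By (a), $[\cS_\epsilon(sh_0)]\to s(M_*,N_*)$ in $\HH$ for all $s\in[-1,1]$; for $s<0$ this uses that the limit is two-sided. Lemma \ref{LEM:Two}, applied along any two sequences tending to $0$, shows that $[\cS_\epsilon(h)]$ converges in $\YY$ as $\epsilon\downarrow0$, whenever $|h|\le h_0$.

The functions $c_\epsilon$ are uniformly bounded and $c_\epsilon^{(1)}\ge-c_0$. By Hypothesis \ref{HYP}(iii), $|c_\epsilon|^2\le Ka_\epsilon$ for small $\epsilon$. So $\mathcal L_\epsilon h$ is an ordered variation for every $h\in L^2(Q)$, and $\mathcal L_\epsilon$ is a linear scheme.

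Write $\cS_\epsilon(h_0)=(M,V,N)$, and note that $N=c_\epsilon M$ and $|M|+|V|\le C/\epsilon$. Let $z$ be the first component of $\mathcal L_\epsilon h_0-\cS_\epsilon(h_0)$. The other components are then $a_\epsilon z+(a_\epsilon M-V)$ and $c_\epsilon z$. Identity \eqref{EQN:Energy}, Young's inequality and Gronwall's lemma give
\[
\sup_t|z(t)|_{-1}^2+\int_Qa_\epsilon z^2\le C\int_Q\frac{(a_\epsilon M-V)^2}{a_\epsilon}\le C\epsilon^4\int_Q(|M|+|V|)^2\le C\epsilon^2,
\]
where we used \eqref{EQN:Trunc} with $\delta=\epsilon^4$. Hence $[\mathcal L_\epsilon h_0]\to(M_*,N_*)$ in $\HH$. By Lemma \ref{LEM:Two}, $[\mathcal L_\epsilon h]$ and $[\cS_\epsilon(h)]$ have the same limit for $|h|\le h_0$. By homogeneity this remains true for $|h|\le jh_0$, $j\in\mathbb N$.

If $h\in L^\infty(Q)$ vanishes on $\{h_0=0\}$, then $\max(-jh_0,\min(h,jh_0))\to h$ in $L^2(Q)$. The uniform Lipschitz bounds of Lemma \ref{LEM:Ord} extend the conclusion to $h$. The limit is linear in $h$ because each $\mathcal L_\epsilon$ is linear, and in particular it is two-sided.
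\end{proof}

It remains to see that the noise supplies one good direction. Absolute continuity of $\gamma$ is used only here.

\begin{Lemma}\label{LEM:Shift}
In case (A), let $U$ and $L$ be as in (L). In case (M), let $x\ge0$, let $U$ be a constant map with a nonnegative value in $L^\infty(Q)$, and set $L=1$. Put $k(t):=e^{Lt}-1$. Then, for every path $w$ and a.e. $s\in\RR$, conditions (a) and (b) hold at the data $(x,U(w+sk),w+sk)$ with $h_0=\sigma(X)$.
\end{Lemma}

\begin{proof}
Let $s$ range in a bounded open interval $I$. Put $u_s:=U(w+sk)$ and $X_s:=X(x,u_s,w+sk)$. These solutions are bounded by some $R$, and they are nonnegative in case (M), by comparison with the zero solution. Since $k$ is smooth, \eqref{EQN:Random} shows that
\[
X_{s+\epsilon}=X(x,u_s+\epsilon h_{s,\epsilon},w+sk),\qquad h_{s,\epsilon}:=k'\sigma(X_{s+\epsilon})+\frac{u_{s+\epsilon}-u_s}\epsilon .
\]
The functions $h_{s,\epsilon}$ are uniformly bounded. Since $k'-Lk=L$, they satisfy $h_{s,\epsilon}\ge L\sigma(X_{s+\epsilon})\ge0$.

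By Lemma \ref{LEM:Ord}, the map $s\mapsto X_s$ is nondecreasing and Lipschitz in $L^1(Q)$, and $s\mapsto(X_s,\Phi(X_s))$ is Lipschitz in $\HH$. Also $s\mapsto u_s$ is Lipschitz in $L^2(Q)$. Lipschitz curves in a Hilbert space are differentiable almost everywhere. So, for a.e. $s$, the difference quotients of $(X_s,\Phi(X_s))$ converge in $\HH$, and $h_{s,\epsilon}$ converges in $L^2(Q)$ to a bounded function $h_s\ge L\sigma(X_s)$.

Next let $\gamma_i(r):=\int_0^r\min(\gamma',i)$. Then $|\gamma_i(r)-\gamma_i(r')|^2\le i(\gamma(r)-\gamma(r'))(r-r')$, so by \eqref{EQN:OrdEst} the difference quotients of $\gamma_i(X_s)$ are bounded in $L^2(Q)$. The function $\varphi_i(s):=\int_Q(\gamma-\gamma_i)(X_s)$ is nondecreasing, and
\[
\int_I\varphi_i'(s)\,ds\le|Q|\int_{-R}^R(\gamma'-i)^+dr\longrightarrow0\qquad\text{as }i\to\infty .
\]
By Fatou's lemma, $\liminf_i\varphi_i'(s)=0$ for a.e. $s$. The difference quotients of $(\gamma-\gamma_i)(X_s)$ are nonnegative, so their $L^1(Q)$ norms tend to $\varphi_i'(s)$. Hence, for a.e. $s$, the difference quotients of $\gamma(X_s)$ have the property stated in (b).

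By Lemma \ref{LEM:Ord}, replacing $h_{s,\epsilon}$ with $h_s$ changes these quotients by $o(1)$, in $\HH$ and in $L^1(Q)$ respectively. Thus (a) and (b) hold with $h_0=h_s$. Since $0\le\sigma(X_s)\le h_s/L$, they also hold with $h_0=\sigma(X_s)$: condition (a) by Theorem \ref{THM:One}, and condition (b) by comparison.
\end{proof}

\begin{Remark}
Take case (A) with $w=0$ and constant $U$; the same proof works with $k(t)=t$. It gives a statement about the equation without noise: for \emph{every} bounded $(x,u)$, the map $S$ is differentiable on $Q$ at $u+s$, for almost every real constant $s$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
(i) Let $\mathcal N$ be the set of pairs $(u,w)$, with $u\in L^\infty(Q)$ and $u\ge0$ in case (M), at which (a) or (b) fails for $h_0=\sigma(X)$. By Theorem \ref{THM:Ex}, $S$ is a Borel function of $(u,w)\in L^2(Q)\times C([0,T])$, and hence so is $X$ as an element of $L^2(Q)$. In (a) and (b) it suffices to use rational $\epsilon$. Thus $\mathcal N$ is a Borel set.

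For $U$ as in Lemma \ref{LEM:Shift}, put $\mathcal N_U:=\{w:(U(w),w)\in\mathcal N\}$. That lemma and Fubini's theorem give $\int_\RR\PP(W+sk\in\mathcal N_U)\,ds=0$. By the Cameron--Martin theorem the laws of $W+sk$ and $W$ are equivalent, so $\PP(W\in\mathcal N_U)=0$. This settles (L).

Taking $U$ constant, we see that every $u$-section of $\mathcal N$ is null for the law of $W$. Hence $\mathcal N$ is null for $\nu\otimes\operatorname{Law}(W)$, which settles (I). In both cases Theorem \ref{THM:One} applies almost surely with $h_0=\sigma(X)$.

(ii) Fix an outcome for which $S$ is differentiable at $u$ on $Q$. Let $\bar x\in L^\infty(\OO)$, $h\in L^\infty(Q)$ and $0<|\epsilon|\le\tau<T$. Put $\omega(t):=(1-t/\tau)^+$, $h^\tau:=h-A\omega'\bar x$, and
\[
(M,V,N):=\frac{\Gamma(X(x+\epsilon\bar x,u+\epsilon h,W))-\Gamma(X(x,u+\epsilon h^\tau,W))}{\epsilon A}.
\]
Both solutions are bounded uniformly in $\epsilon$ and $\tau$, so $V^2+|N|^2\le CMV$. The function $M-\omega\bar x$ satisfies \eqref{EQN:Lin} with the same $V$, with $r=-N^{(1)}-fM$ and with zero initial value. Using
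\[
2(M-\omega\bar x)V\ge MV-C\omega^2\bar x^2
\]
in \eqref{EQN:Energy}, and then Gronwall's lemma, we get
\[
\sup_t|M-\omega\bar x|_{-1}^2+\|N\|_2^2\le C\tau|\bar x|_2^2 .
\]
So the difference quotient in the direction $(\bar x,h)$ lies within distance $C\sqrt\tau|\bar x|_2$, in $\YY$, of a family which converges to $S'(u)h^\tau+(A\omega\bar x,0)$ as $\epsilon\to0$. This expression is linear and bounded in $(\bar x,h)$. Letting $\tau\to0$ proves the claim.
\end{proof}

\section{The optimal control problem}\label{SEC:OC}

Let $(\mathcal G_t)$ be a fixed subfiltration of $(\mathcal F_t)$, which describes the information of the controller. Given constants $u_-<u_+$, let $\mathcal U$ be the set of $(\mathcal G_t)$-progressively measurable controls with values in $[u_-,u_+]$. We fix $x\in L^\infty(\OO)$, $v_1\in L^\infty(Q)$, $v_2\in\HU$ and $\alpha\ge0$, and consider
\begin{equation}\label{EQN:P}\tag{P}
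\min_{u\in\mathcal U}J(u),\qquad J(u):=\EE\Big[\int_Q\Big(|g(X)-v_1|^2+\frac\alpha2u^2\Big)+|X(T)-v_2|_{-1}^2\Big],
\end{equation}
where $X=X(x,u,W)$. The running cost may track the potential when $\gamma$ is strongly monotone, and the temperature in the Stefan problem. Unlike in \cite{CDP}, the terminal cost is measured in $\HU$.

If $(\mathcal G_t)$ is trivial, or is generated by a given noisy observation $Y$ as in Section \ref{SEC:Diff}, then \emph{every} $u\in\mathcal U$ is regular. Under full information, regularity is an additional assumption.

\begin{Theorem}\label{THM:Opt}
If $(\mathcal G_t)$ is trivial, then problem \eqref{EQN:P} has a solution, for every $T>0$.
\end{Theorem}

\begin{proof}
Let $u_n$ be a minimizing sequence which converges weakly in $L^2(Q)$ to $u\in\mathcal U$. Fix a path $w$, and let $y_n,y$ be the rescaled states. By \eqref{EQN:Random} and \eqref{EQN:Sup}, $\Lambda(y_n-y)$ is bounded in $\TT$, hence relatively compact in $L^2(Q)$. Therefore
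\[
\sup_\tau\Big|\int_{Q_\tau}A^{-1}(u_n-u)\Lambda(y_n-y)\Big|\to0 .
\]
Now \eqref{EQN:Energy}, Hypothesis \ref{HYP}(iii) and Gronwall's lemma give $S(u_n)\to S(u)$ in $\YY$. By \eqref{EQN:Sup}, dominated convergence and weak lower semicontinuity of the norm, $J(u)\le\liminf_nJ(u_n)$.
\end{proof}

Given a control $u$ with state $X$, define $a_\epsilon$ and $c_\epsilon$ by \eqref{EQN:Secant} with $h_0=\sigma(X)$. Let $p_\epsilon\in\TT$ solve, path by path, the backward problem
\begin{equation}\label{EQN:Dual}
\begin{cases}
-\partial_tp_\epsilon=a_\epsilon\Delta p_\epsilon-(c_\epsilon^{(1)}+f)p_\epsilon+2Ac_\epsilon^{(2)}(g(X)-v_1)\quad\text{in }Q,\\
p_\epsilon(T)=2A(T)\Lambda(X(T)-v_2).
\end{cases}
\end{equation}
It is well posed by Lions' theorem, now for the pair $H^2\cap H_0^1\subset H^1_0$.

\begin{Theorem}[Gradient and necessary condition of optimality]\label{THM:NC}
Let $u\in\mathcal U$ be regular. In case (M) assume $x\ge0$, $u_-\ge0$ and $X>0$ a.e. in $\Omega\times Q$, see Remark \ref{REM:Pos}. Then, almost surely, $p_\epsilon$ converges weakly in $L^2(Q)$ to some $p$ as $\epsilon\downarrow0$. We have $A^{-1}p\in L^2(\Omega\times Q)$ and, for every $h\in L^\infty(\Omega\times Q)$,
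\begin{equation}\label{EQN:Grad}
\lim_{\epsilon\to0}\frac{J(u+\epsilon h)-J(u)}\epsilon=\EE\int_Q(A^{-1}p+\alpha u)h .
\end{equation}
If, moreover, $u$ solves \eqref{EQN:P} and $\alpha>0$, then
\[
u=\min\big(u_+,\max(u_-,-\bar p/\alpha)\big)\quad\text{a.e.},\qquad\text{where }\ \bar p(t):=\EE[A^{-1}(t)p(t)\,|\,\mathcal G_t].
\]
\end{Theorem}

\begin{proof}
By the proof of Theorem \ref{THM:Main}, Theorem \ref{THM:One} applies almost surely with $h_0=\sigma(X)>0$. Fix such an outcome. Let $j(u)$ be the random part of the cost which depends on the state; it is a continuous quadratic function of $S(u)\in\YY$. If $M$ solves \eqref{EQN:Var}, then duality with \eqref{EQN:Dual} gives
\[
\int_QA^{-1}p_\epsilon h=2\int_Q(g(X)-v_1)Ac_\epsilon^{(2)}M+2\langle A(T)M(T),\Lambda(X(T)-v_2)\rangle .
\]
By Lemma \ref{LEM:Ord}, the right-hand side is bounded by $C\|h\|_2$ uniformly in small $\epsilon$. By Theorem \ref{THM:One}, it converges to $j'(u)h$ for $h\in L^\infty(Q)$. Hence $p_\epsilon$ has a weak limit $p$, and $j'(u)h=\int_QA^{-1}ph$.

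Since $g$ is Lipschitz, \eqref{EQN:Sup} and \eqref{EQN:Lip} give, with a deterministic constant $C$,
\[
|j(u+\epsilon h)-j(u)|\le Ce^{4\|W\|}|\epsilon|\,\|h\|_2\qquad\text{whenever }|\epsilon|\,\|h\|_\infty\le1 .
\]
Thus $\|A^{-1}p\|_2\le Ce^{4\|W\|}\in L^2(\Omega)$, and \eqref{EQN:Grad} follows by dominated convergence.

We take for $\bar p$ the orthogonal projection of $A^{-1}p$ onto the $(\mathcal G_t)$-progressively measurable elements of $L^2(\Omega\times Q)$. If $u$ is optimal, then \eqref{EQN:Grad} yields
\begin{equation}\label{EQN:VI}
\EE\int_Q(\bar p+\alpha u)(u'-u)\ge0\qquad\text{for all }u'\in\mathcal U .
\end{equation}
For $\alpha>0$ this says that $u$ is the projection of $-\bar p/\alpha$ onto $\mathcal U$, which is the stated formula.
\end{proof}

\begin{Theorem}[The bang--bang rule]
Let $\alpha=0$, and let $u$ be a solution of \eqref{EQN:P} which satisfies the assumptions of Theorem \ref{THM:NC}. Then, almost everywhere, $u=u_-$ on $\{\bar p>0\}$ and $u=u_+$ on $\{\bar p<0\}$.
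\end{Theorem}

\begin{proof}
In \eqref{EQN:VI} choose $u'=u_-$ on $\{\bar p>0\}$ and $u'=u_+$ elsewhere. The integrand is then nonpositive, so it vanishes almost everywhere.
\end{proof}

\begin{Remark}
In case (M) we have $\bar p(t)=\EE[e^{-W(t)}p(t)\,|\,\mathcal G_t]$. Optimal controls are thus described through random backward equations, as proposed in \cite{CDP}, with two differences. A conditional expectation is needed, because $p(t)$ depends on the future of the noise. Also, the coefficient $\gamma'(X)$ is replaced by the secant slopes \eqref{EQN:Secant}, taken in the direction of the noise. The single pair of trajectories $X$ and $X^\epsilon$ determines, in the limit, the whole gradient.
\end{Remark}

\end{document}
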